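# Radon Iterations up to the Optimal Threshold in Convexity Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximisation of quasiconcave functions in convexity spaces of fixed Radon number $r\ge3$ by algorithms that only draw samples and take Radon points. Suppose that a sample misses a target value with probability at most $(1-\gamma)/(r-1)$. We show that $\tilde O(\gamma^{-\max\{2,r/2\}})\ln(1/\delta)$ Radon points reduce this probability to $\delta$, with constants depending on $r$. The threshold $1/(r-1)$ cannot be raised. In the worst case, every such algorithm needs $\Omega(\gamma^{-\max\{2,r/2-1\}})$ Radon points just to reach half the threshold. This determines the exponent of $1/\gamma$ for $r\in\{3,4\}$, and to within one for all larger $r$. For online convex programming with cutting sets of finite VC-dimension, we obtain a mistake bound that does not depend on that dimension.

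## 1 Introduction

We give a Radon point algorithm for quasiconcave maximisation that works up to the largest possible failure rate of the sampling oracle, together with a lower bound on the cost of all algorithms of its kind. Let $f$ be quasiconcave on a convexity space with Radon number $r\ge3$, and let a sample $X$ satisfy $f(X)\le\theta$ with probability $p$. The task is to find a point with $f>\theta$ without evaluating $f$. Throughout, $r$ is fixed and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on it. The notation $\tilde O(\cdot)$ also hides powers of $\ln(1/\gamma)$.

Gärtner and Missura [2014] approach this task with the tree of Radon points of Clarkson et al. [1996]. Their Theorem 2 states that $r^h$ samples give failure probability at most $(rp)^{2^h}$. Iterating their one-step inequality gives only $(r^2p)^{2^h}$, which is useful for $p<1/r^2$. In Section 2 we show that the stronger bound can indeed fail for the tree, and we introduce networks in which Radon points are reused.

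No algorithm can amplify confidence at $p=1/(r-1)$ in all spaces. For $p=(1-\gamma)/(r-1)$, the threshold circuits of Kozachinskiy and Podolskii [2020] yield networks of size polynomial in $1/\gamma$, with an exponent that their theorem leaves unspecified. Our main result, in Section 3, achieves the exponent $\max\{2,r/2\}$ at a cost linear in $\ln(1/\delta)$. It follows that the bound $(rp)^{2^h}$ can be attained with $O(2^h)$ samples and Radon points in place of $r^h$. It also follows that $O(n)$ Radon points on $n$ samples come within any fixed margin of the best possible error exponent.

In Section 4 we show that the exponent of $1/\gamma$ is at least $\max\{2,r/2-1\}$ for algorithms that handle points only through the two oracles. For $r\ge5$ we do not close the remaining factor $1/\gamma$. In Section 5 we turn to online convex programming. Given samples from the current belief and cutting sets of VC-dimension $v<\infty$, we replace the depth $1/(2rv)$ stated by Gärtner and Missura with $(1-\gamma)/(r-1)$.

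## 2 Convexity Spaces and Radon Networks

We use the abstract convexity of Levi [1951] and Kay and Womble [1971], and write $[n]=\{1,\dots,n\}$. Convex sets and oracles are assumed to be measurable.

**Definition 1.** A *convexity space* $(\mathcal X,\mathcal C)$ is a set with a family of *convex* subsets that contains $\emptyset$ and $\mathcal X$ and is closed under intersections. The *hull* $\langle S\rangle$ is the least convex superset of $S$. A function $f:\mathcal X\to\mathbb R$ is *quasiconcave* if every set $\{f>\theta\}$ is convex.

**Definition 2.** A *Radon point* of a tuple $(x_1,\dots,x_m)$ is a point of $\langle x_i:i\in A\rangle\cap\langle x_i:i\in B\rangle$ for some disjoint $A,B\subseteq[m]$. The *Radon number* $r$ is the least $m$ such that every $m$-tuple has a Radon point. A *Radon oracle* returns some Radon point of any given $r$-tuple.

We assume $3\le r<\infty$ and put $k=r-1$.

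**Definition 3.** A *Radon network* has inputs $1,\dots,n$, a sequence of gates, and one output node. Each gate applies the Radon oracle to an $r$-tuple of earlier nodes, its *arguments*. The *size* is the number of gates. Given $Z\subseteq[n]$, an input is *marked* if it belongs to $Z$, and a gate is marked if at least two of its arguments, counted with multiplicity, are marked. All other nodes are *clean*. We write $\operatorname{err}(p)$ for the probability that the output is marked when the inputs are marked independently with probability $p$.

Marking is monotone in $Z$, so $\operatorname{err}$ is nondecreasing.

**Lemma 1.** *A convex set that contains all clean inputs contains all clean nodes. In particular, if the inputs are iid copies of $X$ and $f$ is quasiconcave, then the output $Y$ satisfies*
$$P[f(Y)\le\theta]\le\operatorname{err}\big(P[f(X)\le\theta]\big).$$

*Proof.* At a clean gate, one of the two disjoint sets $A,B$ indexes only clean arguments. By induction the convex set contains these, and hence their hull. For the second claim, mark the inputs outside $\{f>\theta\}$. ∎

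The inequality cannot be improved in general.

**Example 1.** Let $\mathcal X=[k]\times[0,1]$, and let the convex sets be the unions of *fibres* $\{j\}\times[0,1]$. The Radon number is $k+1$. The oracle returns a uniformly random point of the first fibre that contains two of its arguments. Let $f$ be $0$ on fibre $1$ and $1$ elsewhere. Let $P$ be uniform within each fibre and give fibre $1$ mass $p$. If we mark the inputs in fibre $1$, then a node lies in that fibre exactly when it is marked. Hence $P[f(Y)\le0]=\operatorname{err}(p)$.

For $r=5$, the tree of height two has $\operatorname{err}(p)\sim10(10p^2)^2=1000p^4$ as $p\to0$. This exceeds $(5p)^4$, so the tree does not satisfy the bound $(rp)^{2^h}$ in general.

Call an algorithm *black-box* if it can only draw samples, pass points to the Radon oracle, test points for equality, and return a point it has received. In particular, it sees neither $f$ nor the sets $A,B$. In Example 1, different calls almost surely return different points. A black-box algorithm is therefore, on that example, a network with possibly random wiring that is independent of $Z$.

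For a constant number of inputs we use a version of the classical derivation of Helly's theorem from Radon's [cf. Levi, 1951, Cohen et al., 2013].

**Lemma 2.** *Suppose that a gadget with $a\ge2$ arguments is clean whenever at most one argument is marked. From any $D$ nodes, at most $3^D$ gadgets produce a node that is clean whenever fewer than $D/(a-1)$ of the $D$ nodes are marked.*

*Proof.* By induction on $|I|$ we build such a node $u(I)$ for every nonempty $I\subseteq[D]$. If $|I|\le a-1$, take any member of $I$. Otherwise define $u(I,J)$ for $J\subseteq I$ with $|J|\ge a-1$ as follows. If $|J|=a-1$, it is $u(I\setminus J)$. If $|J|\ge a$, it is the gadget applied to $u(I,J\setminus\{j\})$ for $a$ distinct $j\in J$. Put $u(I)=u(I,I)$.

Suppose that fewer than $|I|/(a-1)$ members of $I$ are marked. If none is marked, all these nodes are clean. Otherwise it suffices to show that $u(I,J)$ is clean whenever $J$ has a marked member. For $|J|=a-1$, fewer than $|I\setminus J|/(a-1)$ members of $I\setminus J$ are marked. For larger $J$, all but at most one of the sets $J\setminus\{j\}$ retain the marked member. Finally, there are at most $3^D$ pairs $(I,J)$. ∎

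## 3 Radon Iterations near the Threshold

In this section we construct the network. We first assume that we have $k$ points of which at most one is marked, and use them to count marked inputs approximately. We remove this assumption in the proof of the main theorem. Put
$$s(\gamma)=\gamma^{-\max\{2,\,r/2\}}\ln^{2r}(2/\gamma).$$

**Definition 4.** An *anchored network* has, besides its ordinary inputs, $k$ further inputs $y_1,\dots,y_k$ called *anchors*. A *scenario of colour* $c\in[k]$ is a marking of the inputs in which no anchor other than $y_c$ is marked.

**Lemma 3.** *From nodes $u_\sigma$, $\sigma\in\{0,1\}^k$, one can build with $2^k-1$ gates a node with the following property. It is clean in every scenario of colour $c$ in which, for some $i\in\{0,1\}$, all $u_\sigma$ with $\sigma_c=i$ are clean.*

*Proof.* Let $u\vee_j u'$ be the gate whose arguments are $u$, $u'$ and the $k-1$ anchors other than $y_j$. In every scenario it is clean if both $u$ and $u'$ are. In a scenario of colour $j$, one of them suffices.

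For $j=1,\dots,k$, eliminate coordinate $j$ by applying $\vee_j$ to each pair of nodes whose indices differ only in that coordinate. Before step $c$, all nodes with $\sigma_c=i$ are clean. From step $c$ on, all new nodes are clean. ∎

For $t\in\mathbb Z^k$ we write $\Sigma t$ for the sum of its coordinates.

**Definition 5.** A *statistic* $S$ is a function of the set of marked ordinary inputs, with values in $\mathbb Z\cup\{\infty\}$. It has *width* $R$ if its finite values lie among $R$ consecutive integers. A *table of capacity* $K$ for $S$ assigns a node $\mathsf T(t)$ to every $t\in\mathbb Z^k$ with $\Sigma t<K$, such that for all $c$ the node $\mathsf T(t)$ is clean in every scenario of colour $c$ with $S\le t_c$.

Different entries may be the same node. The next lemma is the central step of the construction. Tables of width $R$ have about $R^{k-1}$ relevant entries each, and the lemma adds two of them without running through all pairs of entries. It extends the odd-even merging idea of Batcher [1968].

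**Lemma 4.** *Let $S,S'$ have width $R\ge2$ and tables $\mathsf T,\mathsf T'$ of capacities $K,K'$. Then $O(R^{k-1}\ln R)$ further gates give a table of capacity $K+K'$ for $S+S'$.*

*Proof.* Shifting a statistic by an integer $d$ shifts all indices by $(d,\dots,d)$ and the capacity by $kd$. We may thus assume that the finite values of $S$ and $S'$ lie in $\{0,\dots,R-1\}$. Put $B=K-1$ and $B'=K'-1$.

Let $a,b\in\mathbb Z^k$ and let the *period* $Q\ge1$ be a power of two. A node *serves* $(a,b,Q)$ if, for all $c$, it is clean in every scenario of colour $c$ in which
$$S\le a_c+iQ\quad\text{and}\quad S'\le b_c-iQ\qquad\text{for some }i\in\mathbb Z.\tag{1}$$
Replacing $(a,b)$ by $(a+Qz,b-Qz)$ with $z\in\mathbb Z^k$ does not change (1), and we call such triples *equivalent*. A node that serves a triple still serves it if coordinates of $a$ or $b$ are lowered. A triple is *tight* if $\Sigma a=B$ and $\Sigma b=B'+Q$. We reduce the table entries to tight triples of increasing period. The gates are then built in the reverse order.

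*Period one.* Let $\Sigma t<K+K'$. If some $t_j$ is negative, the anchor $y_j$ is a valid entry. Otherwise, cap the first $k-1$ coordinates at $2R-2$ and raise the last one until $\Sigma t=K+K'-1$. An entry for the new vector is valid for the old one, so at most $(2R)^{k-1}$ vectors remain. For each, choose $a$ with $\Sigma a=B$ and put $b=t-a$. The triple $(a,b,1)$ is tight, and (1) says exactly that $S+S'\le t_c$.

*Doubling the period.* Let $(a,b,Q)$ be tight with $Q<R$. If (1) holds with a given $i$, then it holds for $(a+Q\sigma,b-Q\sigma,2Q)$ whenever $\sigma\in\{0,1\}^k$ and $\sigma_c\equiv i\pmod 2$. By Lemma 3, it suffices to serve these $2^k$ triples.

Each of them is equivalent to a triple whose two sums are
$$(B,\;B'+Q)\ \text{ if }\Sigma\sigma\text{ is even},\qquad(B-Q,\;B'+2Q)\ \text{ if }\Sigma\sigma\text{ is odd}.$$
Thus one vector has the sum required for tightness at period $2Q$, and the other falls short by exactly $Q$. We spend this slack on rounding. Let $q\ge1$ be the least power of two with $q\ge Q/(2k)$. Then $q$ divides $2Q$, and $(k-1)(q-1)\le Q$. Round the first $k-1$ coordinates of the short vector up to multiples of $q$, and raise its last coordinate so that the total increase is $Q$. The resulting triple is tight, and it suffices to serve it.

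*Counting the triples.* A doubling step increases each coordinate of $a+b$ by an amount between $0$ and $Q$. Since $1+2+\dots+Q<2R$, the first $k-1$ coordinates of $a+b$ stay in $[0,4R)$. Up to equivalence, a tight triple of period $2Q$ is determined by these coordinates together with the residues modulo $2Q$ of the first $k-1$ coordinates of either vector. For the rounded vector, each residue takes at most $2Q/q\le4k$ values. Hence at most $2(16kR)^{k-1}$ inequivalent triples occur at each period.

*The last period.* Let $(a,b,Q)$ be tight with $Q\ge R$. Pass to an equivalent triple with $0\le a_c<Q$ for all $c$. Its sums are $B+jQ$ and $B'+(1-j)Q$ for some integer $j$. If (1) holds, then $i\ge0$ because $S\ge0$. Moreover, any $i>1$ can be replaced by $1$, because $S<R\le a_c+Q$. So (1) holds with $i\in\{0,1\}$. Define
$$u_\sigma=\begin{cases}\mathsf T(a+Q\sigma)&\text{if }j+\Sigma\sigma\le0,\\ \mathsf T'(b-Q\sigma)&\text{if }j+\Sigma\sigma\ge1.\end{cases}$$
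These entries exist, as their indices sum to at most $B$ and $B'$, respectively. All $u_\sigma$ with $\sigma_c=i$ are clean, so Lemma 3 gives a node that serves the triple.

There are $\lceil\log_2R\rceil+1$ periods, and each triple costs $2^k-1$ gates. ∎

We now add tables along a binary tree. Widths stay small because the counts in short blocks fluctuate little, while the counts in long blocks can be rounded.

**Lemma 5.** *Let $0<\gamma\le1/2$ and $p=(1-\gamma)/k$. There are an anchored network of size $O(s(\gamma))$ with $n=O(\gamma^{-2})$ ordinary inputs and a family $\mathcal E$ of subsets of $[n]$ with two properties.*

1. *If the ordinary inputs are marked independently with probability $p$, the marked set $Z$ lies in $\mathcal E$ with probability at least $1-1/(24k)$.*
2. *The output is clean whenever $Z\in\mathcal E$ and at most one anchor is marked.*

*Proof.* Let $n=2^\ell$ be the least power of two that is at least $c_0\gamma^{-2}$, where $c_0$ is a large constant depending on $k$. Let $K$ be the least power of two exceeding $k\ell/\gamma$. For large $c_0$ we have $\ell\le\sqrt n$ and $2k/\gamma\le\sqrt n$, so $K\le n$.

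Halve $[n]$ repeatedly into dyadic blocks. For a singleton $I$ put $G_I=|Z\cap I|$. For a block $I$ with halves $I',I''$ put
$$G_I=\begin{cases}G_{I'}+G_{I''}&\text{if }|I|\le K,\\ \lceil(G_{I'}+G_{I''})/2\rceil&\text{if }|I|>K.\end{cases}$$
Let $\Delta_I=\max\{1,|I|/K\}$. There is no rounding error up to length $K$. Each later level averages two errors and adds at most $1/2$. Therefore
$$0\le G_I-|Z\cap I|/\Delta_I\le\ell/2.\tag{2}$$

Call $I$ *typical* if $\big||Z\cap I|-p|I|\big|\le\sqrt{\ell|I|}$. Let $S_I=G_I$ if $I$ and all its dyadic sub-blocks are typical, and $S_I=\infty$ otherwise. By (2), $S_I$ has width
$$O\big(\sqrt{\ell|I|}/\Delta_I+\ell\big)=O\big(\ell\sqrt{\min\{|I|,K\}}\big).$$

We build a table of capacity $\min\{|I|,K\}$ for every $S_I$. For $I=\{i\}$, an index $t$ with $\Sigma t<1$ is either zero or has a negative coordinate $t_j$. We use input $i$ in the first case and $y_j$ in the second. For larger $I$, Lemma 4 gives a table $\mathsf T$ for $S_{I'}+S_{I''}$. If $|I|\le K$, it has capacity $|I|$ and is also a table for $S_I\ge S_{I'}+S_{I''}$. If $|I|>K$, it has capacity $2K$. We then use $t\mapsto\mathsf T(2t)$, which is valid because $S_I\le t_c$ implies $S_{I'}+S_{I''}\le2t_c$.

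The output is the entry of the table for $S_{[n]}$ whose coordinates all equal $\lceil K/k\rceil-1$. Let $\mathcal E$ consist of the sets $Z$ for which all blocks are typical and $|Z|\le(1-\gamma/2)n/k$. For such $Z$, (2) gives
$$S_{[n]}\le(1-\gamma/2)K/k+\ell/2<K/k.$$
So the output is clean in every colour, which proves property 2. By Hoeffding's inequality and a union bound over fewer than $2n$ blocks,
$$P[Z\notin\mathcal E]\le4ne^{-2\ell}+e^{-n\gamma^2/(2k^2)}\le4/n+e^{-c_0/(2k^2)}.$$
This proves property 1 for large $c_0$.

The blocks of length $m$ together cost
$$O\Big(\frac nm\,\ell^{k}\min\{m,K\}^{(k-1)/2}\Big)=O\big(n\ell^k\max\{1,K^{(k-3)/2}\}\big)$$
gates. There are $\ell=O(\ln(2/\gamma))$ levels, and $K=O(\ell/\gamma)$. Since $2+(k-3)/2=r/2$, the total is $O(s(\gamma))$. ∎

On $\mathcal E$, this network behaves like a Radon gate with only $k$ arguments, the anchors. Such a gate has threshold $1/(k-1)$, which exceeds $p$ by a margin independent of $\gamma$. This leads to our main result.

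**Theorem 1.** *Fix $r\ge3$. For all $\gamma,\delta\in(0,1/2]$ there is an explicit Radon network with $O(\gamma^{-2}\ln(1/\delta))$ inputs and size*
$$O\big(\gamma^{-\max\{2,\,r/2\}}\,\ln^{2r}(2/\gamma)\,\ln(1/\delta)\big)$$
*with the following property. In every convexity space with Radon number $r$, for every Radon oracle, every quasiconcave $f$ and every $\theta$, its output $Y$ on iid copies of $X$ satisfies*
$$P[f(X)\le\theta]\le\frac{1-\gamma}{r-1}\quad\Longrightarrow\quad P[f(Y)\le\theta]\le\delta.$$

*Proof.* By Lemma 1 it suffices to achieve $\operatorname{err}(p)\le\delta$ for $p=(1-\gamma)/k$.

*Removing the anchors.* Apply Lemma 2 with $a=k$ to $D$ fresh inputs. Each gadget is a copy of the network of Lemma 5, with the arguments of the gadget as anchors. All copies share the same $n$ ordinary inputs, so all gadgets work when $Z\in\mathcal E$. By Hoeffding's inequality, at least $D/(k-1)$ fresh inputs are marked with probability at most $e^{-2D/k^4}$. For a constant $D$ this is below $1/(24k)$. We obtain a network without anchors that has size $O(s(\gamma))$ and $\operatorname{err}(p)\le1/(12k)$.

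*Amplifying.* Let $M$ be the least power of four with $M\ge2k\log_2(1/\delta)$. Take $M$ copies of this network on disjoint inputs. By the Chernoff bound, more than $M/(2k)$ of their outputs are marked with probability at most $(e/6)^{M/(2k)}\le\delta$. It remains to obtain a clean node from $M$ nodes of which a fraction $\zeta\le1/(2k)$ is marked.

There is a $D'$, depending only on $k$, such that for every square $M$ some explicit $D'$-regular multigraph on $M$ vertices has a normalised adjacency matrix $W$ whose nontrivial eigenvalues are at most $1/(4k)$ in absolute value. Powers of the graphs of Gabber and Galil [1981] have this property [see Hoory, Linial and Wigderson, 2006, Section 8]. The indicator vector $\chi$ of the marked nodes then satisfies
$$\|W\chi-\zeta\mathbf 1\|_2^2\le\zeta M/(16k^2).$$
A vertex with at least $D'/k$ marked neighbours contributes at least $1/(4k^2)$ to the left-hand side. So there are at most $\zeta M/4$ such vertices.

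Fix $M/4$ vertices and apply Lemma 2, with ordinary Radon gates and $a=r$, to the list of neighbours of each. This gives $M/4$ nodes of which a fraction at most $\zeta$ is marked. Repeat until one node remains. It is clean because $\zeta<1$, and all these layers together use $O(M)$ gates. ∎

The same network can be run on a sample of any prescribed size. We write $\operatorname{kl}(\alpha\|p)=\alpha\ln\frac\alpha p+(1-\alpha)\ln\frac{1-\alpha}{1-p}$.

**Corollary 1.** *Let $0<\gamma\le1/2$ and $\alpha=(1-\gamma)/k$. For every $n$ there is a Radon network with $n$ inputs and size $O(s(\gamma)n)$ whose output lies in every convex set that misses at most $\alpha n$ inputs. For iid inputs and quasiconcave $f$ with $p=P[f(X)\le\theta]\le\alpha$, it satisfies*
$$P[f(Y)\le\theta]\le e^{-n\operatorname{kl}(\alpha\|p)}.$$

*Proof.* Take the network of Theorem 1 with $\delta=4^{-n}$, and identify each of its inputs with an independent uniform element of $[n]$. A fixed $Z\subseteq[n]$ with $|Z|\le\alpha n$ marks the output with probability $\operatorname{err}(|Z|/n)\le4^{-n}$. Hence, with probability at least $1-2^{-n}$, no such $Z$ marks it. Fix such a wiring and apply Lemma 1 and the Chernoff bound. ∎

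In particular, take $\gamma=1/(2r)$, so that $\alpha-1/r=1/(2r(r-1))$. For $0<p\le1/r$,
$$\operatorname{kl}(\alpha\|p)=\int_p^\alpha\frac{\alpha-x}{x(1-x)}\,dx\ge\Big(\alpha-\frac1r\Big)\int_p^{1/r}\frac{dx}x\ge\frac1{2r^2}\ln\frac1{rp}.$$
Thus $2r^22^h$ samples and $O(2^h)$ Radon points attain the failure bound $(rp)^{2^h}$, simultaneously for all $p$.

## 4 Limits of Radon Iterations

We begin with a standard testing argument. It shows that the threshold $1/k$ is optimal, and that the error exponent of Corollary 1 tends to the optimal one as $\gamma\to0$.

**Proposition 1.** *Fix $0<p\le1/k$. Consider any algorithm that receives $n$ samples in the space of Example 1 and has no other information about $P$ or $f$. There are $P$ and a quasiconcave $f$ with $P[f(X)\le0]=p$ for which its output has $f\le0$ with probability at least $e^{-n\operatorname{kl}(1/k\|p)-o(n)}$. For $p=1/k$, the probability is at least $1/k$.*

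*Proof.* Under the uniform distribution $P_0$, some fibre receives the output with probability at least $1/k$. Let $f$ be $0$ on this fibre and $1$ elsewhere. This settles $p=1/k$. Otherwise let $P$ give the fibre mass $p$ and be uniform on it and on its complement. By Chebyshev's inequality, $\ln(dP_0^n/dP^n)\le n\operatorname{kl}(1/k\|p)+o(n)$ outside an event of $P_0^n$-probability $1/(2k)$. Changing the measure gives the claim. ∎

To bound the number of gates, we test a network on $k$ markings at once. Identify each node with the monotone function $g:2^{[n]}\to\{0,1\}$ that indicates whether the node is marked. Put $\partial_xg(A)=g(A\cup\{x\})-g(A\setminus\{x\})\in\{0,1\}$. Let $0<\gamma\le1/2$ and $p=(1-\gamma)/k$.

**Definition 6.** A *configuration* makes each $x\in[n]$ either a *hole* or a member of exactly one of the sets $A_1,\dots,A_k$. In a random configuration these choices are independent, with probability $\gamma$ for a hole and $p$ for each set. A node $g$ *accepts* a configuration if $g(A_j)=0$ for all $j$.

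If a gate accepts, then so does one of its $k+1$ arguments, because each $A_j$ marks at most one of them. An input accepts exactly if it is a hole. The next lemma shows that few inputs are likely to be decisive for all $k$ sets together.

**Lemma 6.** *For every monotone $g$ there are weights $w_x\ge0$ with $\sum_xw_x\le k^2$ such that, in a random configuration,*
$$P\big[\partial_xg(A_j)=1\text{ for all }j\in[k]\big]\le w_x^{(k-1)/2}\qquad\text{for all }x\in[n].$$

*Proof.* Put $m=k-1$ and $\rho=mp$. Assign each element independently and uniformly to one of the regions $U_1,\dots,U_m$. Keep each element of $U_j$ independently with probability $\rho$. The resulting sets are distributed as $A_1,\dots,A_m$, and they are independent given the regions.

Let $\varphi_x(U)$ be the expectation of $\partial_xg(A)$ for a $\rho$-random subset $A$ of $U$, and let $w_x=\mathbb E\,\varphi_x(U_1)^2$. Dropping the condition on $A_k$, we see that the probability in question is at most $\mathbb E\prod_{j\le m}\varphi_x(U_j)$.

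Carlen et al. [2006] proved that the permanent of an $m\times m$ matrix is at most $m!\,m^{-m/2}$ times the product of the Euclidean norms of its columns. For nonnegative columns $(a_j,b_j,\dots,b_j)$ this reads
$$\frac1m\sum_{j}a_j\prod_{i\ne j}b_i\le\prod_j\Big(\frac{a_j^2+(m-1)b_j^2}m\Big)^{1/2}.$$
This is the case $n=1$ of the inequality
$$\mathbb E\prod_jF_j(U_j)\le\prod_j\big(\mathbb E\,F_j(U_j)^2\big)^{1/2}\qquad(F_j\ge0).$$
The general case follows by induction. Apply the case $n=1$ to the last element with the others fixed, and then the induction hypothesis to the conditional root mean squares. Taking $F_j=\varphi_x$ gives the bound $w_x^{m/2}$.

To sum the weights, fix $U$. The functions $(\mathbf 1_{x\in A}-\rho)/\sqrt{\rho(1-\rho)}$, $x\in U$, are centred and orthonormal. Their inner products with $g$ are $\sqrt{\rho(1-\rho)}\,\varphi_x(U)$. As $g$ has variance at most $1/4$, Bessel's inequality gives
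$$\sum_{x\in U}\varphi_x(U)^2\le\frac1{4\rho(1-\rho)}\le k,$$
where we used $\rho\ge1/4$ and $1-\rho\ge1/k$. The value $\varphi_x(U_1)$ is independent of the event $x\in U_1$, which has probability $1/m$. Hence $\sum_xw_x=m\,\mathbb E\sum_{x\in U_1}\varphi_x(U_1)^2\le k^2$. ∎

**Theorem 2.** *Let $r=k+1\ge3$, $0<\gamma\le1/(4k^2)$ and $p=(1-\gamma)/k$. Every Radon network of size at most $N$ with $\operatorname{err}(p)\le1/(2k)$ satisfies*
$$N\ge\max\Big\{\tfrac12\,(4k^4\gamma)^{-(r/2-1)},\ \frac1{2r^3\gamma^2}\Big\}.$$
*The same holds for randomly wired networks, and hence for every black-box algorithm that makes at most $N$ Radon calls and fails with probability at most $1/(2k)$ on Example 1.*

*Proof.* Let $L=\lfloor1/(4k^2\gamma)\rfloor\ge1$. For a gate $g$, let $J_g$ consist of $\min\{L,n\}$ indices with the largest weights in Lemma 6. Every $x\notin J_g$ has
$$w_x\le k^2/(L+1)\le\tau,\qquad\text{where }\tau=4k^4\gamma.$$
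For an input $i$ put $J_i=\{i\}$.

A *$J$-filling* of a configuration assigns each hole in $J$ to one of the sets $A_j$. A node *survives* $J$ if it accepts some $J$-filling. By monotonicity it then survives every subset of $J$. Call a node $g$ *alive* if it survives $J_g$.

No input is ever alive. The output $g$ is alive if it accepts and $J_g$ contains no hole. This has probability at least
$$1-k\operatorname{err}(p)-\gamma L\ge7/16.\tag{3}$$
Whenever the output is alive, some gate is *critical*, meaning that it is alive and none of its arguments is. We bound the probability that a fixed gate $g$ is critical.

Let $J^+$ be the union of $J_g$ and the sets $J_{g'}$ over the arguments $g'$ of $g$. Then $|J^+|\le(k+2)L\le2kL$. If $g$ survives $J^+$, then so does one of its arguments, and that argument is alive. So a critical gate survives $J_g$ but not $J^+$. Add the elements of $J^+\setminus J_g$ to $J_g$ in a fixed order. At one of these at most $2kL$ steps, $g$ survives the current set $J$ but not $J\cup\{x\}$.

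Fix a step at which this happens, and take a $J$-filling $\omega'=(A'_1,\dots,A'_k)$ that $g$ accepts. The element $x$ is a hole of $\omega'$, and assigning it to any of the $k$ sets destroys acceptance. Thus $\partial_xg(A'_j)=1$ for all $j$. This condition does not depend on the status of $x$. By Lemma 6, the configurations $\omega'$ that satisfy it and have a hole at $x$ therefore have total probability at most $\gamma\tau^{(k-1)/2}$.

A configuration with $J$-filling $\omega'$ arises from $\omega'$ by turning a subset of $J$ into holes. The total probability of these configurations is
$$(1+\gamma/p)^{|J|}P[\omega']\le e^{2k\gamma\cdot2kL}P[\omega']\le eP[\omega'].$$
Summing over $\omega'$ and over the steps gives
$$P[g\text{ is critical}]\le2kL\cdot e\gamma\,\tau^{(k-1)/2}\le\frac e{2k}\,\tau^{(k-1)/2}\le\frac34\,\tau^{(k-1)/2}.$$
Together with (3), this yields $N\ge\frac7{12}\tau^{-(k-1)/2}$ and proves the first bound.

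For the second bound, note that no node accepts a configuration without holes. A uniformly random partition of $[n]$ into $k$ sets therefore shows that $\operatorname{err}(1/k)\ge1/k$. We have $N\ge1$, so the output depends on at most $rN$ inputs. Pinsker's inequality and $\operatorname{kl}(p\|1/k)\le\gamma^2/(k-1)\le\gamma^2$ give
$$\frac1{2k}\le\operatorname{err}(1/k)-\operatorname{err}(p)\le\gamma\sqrt{rN/2}.$$
Hence $N\ge1/(2r^3\gamma^2)$.

Both arguments give inequalities that are linear in $\operatorname{err}(p)$ and hold for every wiring. They can therefore be averaged over a random wiring. ∎

As a by-product, a network whose output is clean whenever fewer than $n/k$ of its $n$ inputs are marked has size $\Omega(n^{(r-2)/4})$. Indeed, by Hoeffding's inequality Theorem 2 applies with some $\gamma=O(n^{-1/2})$. The degree of the polynomial in the theorem of Kozachinskiy and Podolskii [2020] must therefore grow at least linearly with $r$.

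## 5 Maximising Information Gained

We recall the game of Gärtner and Missura [2014]. The space carries a finite measure $\mu$. In round $t$ an adversary fixes a convex feasible set $C_t^*$ and the learner queries a point $x_t$. If $x_t\notin C_t^*$, the learner makes a mistake and is shown a convex cutting set $C_t\supseteq C_t^*$ that excludes $x_t$.

Let $m_T$ be the number of mistakes in $T$ rounds. Let $M_T^\epsilon$ be the least $M$ for which some convex set of measure at least $\epsilon$ consists of points that are each infeasible in at most $M$ of these rounds. The learner keeps a *belief*, initially $\mu$, and after each mistake multiplies it by $\beta\in(0,1)$ outside $C_t$. As in their work, we assume that the normalised belief can be sampled.

**Definition 7.** Let the cutting sets come from a family $\mathcal H\subseteq\mathcal C$. The *depth* of $x$ under a distribution $P$ is $\inf\{P(\mathcal X\setminus C):C\in\mathcal H,\ x\notin C\}$.

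We assume that $\mathcal H$ has finite VC-dimension $v$ and satisfies the usual measurability conditions. Then $O(\eta^{-2}(v+\ln(1/\delta)))$ samples estimate the probabilities of all its members to within $\eta$, with probability at least $1-\delta$ [Li et al., 2001]. The setting of Gärtner and Missura is $\mathcal H=\mathcal C$.

**Theorem 3.** *Under these assumptions, for $\gamma,\delta\in(0,1/2]$, a Radon network of size $O(s(\gamma)n)$ on $n=O(\gamma^{-2}(v+\ln(1/\delta)))$ samples from $P$ returns a point of depth at least $(1-\gamma)/(r-1)$ with probability at least $1-\delta$.*

*Proof.* Take $\eta=\gamma/(2k)$ and use Corollary 1 with $\gamma/2$ in place of $\gamma$. With probability at least $1-\delta$, every $C\in\mathcal H$ with $P(\mathcal X\setminus C)\le(1-\gamma)/k$ misses at most $(1-\gamma/2)n/k$ samples. Every such $C$ then contains the output. ∎

For the uniform distribution in Example 1 and $\mathcal H=\mathcal C$, no point has depth above $1/(r-1)$.

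## 6 Related Work

Iterated Radon points were introduced by Clarkson et al. [1996], who obtained depth $\Omega(1/d^2)$ in $\mathbb R^d$ and already reused points in layers. Har-Peled and Jones [2019] and da Fonseca and Dutta [2026] reach this order of depth with fewer Radon points. Gärtner and Missura [2014] carried the tree over to convexity spaces, and Kamp et al. [2017] used it to parallelise learning.

More is possible when coordinates are available. Clarkson et al. approach depth $1/(d+1)$ by linear programming. Cherapanamjeri [2024] and Dutta and Pisula [2026] pass the order $1/d^2$ in time polynomial in $d$, the former for a relaxed notion of approximation. A recent preprint [arXiv:2612.17339] gives a randomised polynomial-time algorithm for exact centerpoints. These methods do not apply to abstract convexity spaces. Theorem 2 does not restrict them, and we claim no improvement on their Euclidean running times. That points of depth close to $1/(r-1)$ exist for finite samples in any convexity space follows from the Helly theorem of Levi [1951]. Basu and Oertel [2017] use centerpoints in cutting plane methods.

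The closest results concern circuits of 2-out-of-$(k+1)$ threshold gates, which are our networks viewed as Boolean circuits. Cohen et al. [2013] compute the threshold $1/k$ exactly in exponential size, and in logarithmic depth up to a gap of order $1/\sqrt{\log n}$. Kozachinskiy and Podolskii [2020] compute it exactly in polynomial size for every constant $k$. Through Lemma 1, these results already show that every $p<1/k$ can be amplified. Our contribution is the pair of bounds on the cost in Theorems 1 and 2.

Several ingredients come from earlier work. Anchors generalise the first phase of the majority construction of Kozachinskiy and Podolskii, and following an argument that accepts $k$ sets is their multiparty game. Splitting by parity is due to Batcher [1968]. The rounding step in Lemma 4 is what keeps it efficient with more than two colours. Shrinking layers of threshold gates appear in Hoory, Magen and Pitassi [2006]. The weights in Lemma 6 are noise-stable influences, whose sum is well known to be bounded [O'Donnell, 2014]. The union bound over critical gates is in the spirit of bottleneck counting [Haken, 1995].

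## 7 Conclusion

For fixed $r\ge3$, we showed that Radon points amplify confidence at every sampling failure rate below $1/(r-1)$, at a cost linear in $\ln(1/\delta)$. For black-box algorithms, the exponent with which the worst-case cost diverges at the threshold lies between $\max\{2,r/2-1\}$ and $\max\{2,r/2\}$. Its exact value for $r\ge5$ remains open. The constants in our construction are at least exponential in $r$, and we have not tried to optimise them.

Applying Theorem 3 to the current belief in every round gives the following mistake bound.

**Corollary 2.** *In the setting of Section 5, let $\gamma,\delta\in(0,1/2]$ and $\alpha=(1-\gamma)/(r-1)$. There is a learner that uses $O(s(\gamma)\gamma^{-2}(v+\ln(T/\delta)))$ Radon points per round and satisfies, with probability at least $1-\delta$ and for all $0<\epsilon\le\mu(\mathcal X)$,*
$$m_T\le\frac{M_T^\epsilon\ln(1/\beta)+\ln(\mu(\mathcal X)/\epsilon)}{\ln\big(1/(1-\alpha+\beta\alpha)\big)}.$$

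*Proof.* Use Theorem 3 with fresh samples and failure probability $\delta/T$ in each round. With probability at least $1-\delta$, all queries have depth at least $\alpha$. The rest is the usual weight argument, as in Theorem 3 of Gärtner and Missura. Each mistake multiplies the total belief by at most $1-\alpha+\beta\alpha$. A point loses weight only in rounds in which it is infeasible, so the best comparison set retains belief at least $\epsilon\beta^{M_T^\epsilon}$. Hence $\epsilon\beta^{M_T^\epsilon}\le\mu(\mathcal X)(1-\alpha+\beta\alpha)^{m_T}$, and the claim follows by taking logarithms. ∎

The bound stated by Gärtner and Missura has $1/(2rv)$ in place of $\alpha$. Here the VC-dimension affects only the work per round.
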